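# A Short Proof of Strict Truthfulness for the Continuous Bayesian Truth Serum

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the continuous Bayesian Truth Serum of Radanovic and Faltings (2014), which pays agents for real-valued observations that cannot be checked. Their main theorem states that honest reporting is a strict Bayes-Nash equilibrium for two or more agents. It assumes that posteriors are fully mixed, that distinct signals give distinct posteriors, and that the mechanism's threshold bounds the divergence between the posteriors of nearby signals. We give a short and complete proof under the same hypotheses, for the divergence of any strictly proper scoring rule. The proof rests on one observation: the total divergence from two beliefs to a forecast is smallest when the forecast is their midpoint.

## Introduction

A center that buys measurements from independent agents, such as readings from privately owned sensors, often has no way to check them. It can only compare one agent's report with another's. The Bayesian Truth Serum (BTS) of (Prelec 2004) makes such comparisons useful by asking each agent for both her signal and her prediction of the signals of others.

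The continuous BTS of (Radanovic and Faltings 2014) handles real-valued signals with as few as two agents. It rewards an accurate prediction. It also draws a random window around the reported signal, and penalizes the agent if her peer's signal falls in the window while their predictions diverge by more than a threshold. The main theorem on this mechanism is Theorem 3 of that paper.

The only difficulty in the theorem is strictness. An agent who gives her true prediction with a false signal must face some risk of a penalty. The original proof chooses a window that excludes the true signal, bounds the divergence from below uniformly over that window, and then passes to a second, smaller window. It attributes the uniform bound to stochastic relevance. That assumption concerns one pair of signals at a time, and does not by itself imply the bound.

We argue differently. If the peer's signal is close to the false report, then the peer's prediction is nearly optimal for the belief attached to that report. No prediction is nearly optimal for two different beliefs, so the peer's prediction must diverge from the agent's true one.

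**Contributions.** We prove the theorem with its original hypotheses: fully mixed and stochastically relevant posteriors, and the threshold condition (5) below. Strictness follows from one explicit constant and one event, and the only facts about scoring rules that we use are strict propriety and linearity of expectation. The argument needs no nested windows, no compactness or continuity argument, and no inequality tied to a particular divergence. We also give an example showing that stochastic relevance alone does not justify the original step.

## Related Work

Peer prediction (Miller, Resnick, and Zeckhauser 2005) scores reports using a prior that the center knows. BTS (Prelec 2004) dispenses with this knowledge when the population is large, and (Witkowski and Parkes 2012) do so for small populations with binary signals.

The closest work is (Radanovic and Faltings 2014). Both mechanisms and both theorems below are theirs, as is the reduction to deviations that keep the true prediction. Theirs is the only proof of the continuous theorem that we know, and it is the one we compare against. The dissertation (Radanovic 2016) treats the same subject, but we have not examined its proofs.

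(Kong and Schoenebeck 2016) independently found the discrete mechanism and analyzed its other equilibria for finite signal sets. (Richardson and Faltings 2024) reach continuous distributions through a different class of mechanisms, based on neighborhood matching.

The midpoint inequality that we use is known. It is the two-point case of the fact that the mean minimizes expected Bregman divergence (Banerjee et al. 2005). For KL divergence it follows from the compensation identity (Topsøe 2001). Our constant is twice the midpoint Jensen gap, which (Bao and Takatsu 2025) use to bound the regret of proper losses. The idea that one decision cannot be good under two separated hypotheses goes back to the two-point method (Le Cam 1973). Our contribution is the application to this theorem, and we derive the inequality in full where it is used.

## The Setting

We work in the model of (Radanovic and Faltings 2014), and list only the features that the proofs need.

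- There are $n\ge 2$ risk-neutral agents. Each privately observes a signal in $\Sigma$, which is either $\mathbb R$ or a subset of $\mathbb N_0$.

- Agent $i$ submits an *information report* $x\in\Sigma$ and a *prediction report* $\mathbf y$, which is a distribution on $\Sigma$. She is scored against a randomly chosen peer $j$, whose signal we call $Z$.

- After observing $s$, agent $i$ believes that $Z$ has distribution $P_s$. Her honest report is $(s,P_s)$. The honest report of a peer who observes $z$ is $(z,Q_z)$. The families $P$ and $Q$ coincide under a symmetric common prior, but we do not use this.

- Posteriors are *fully mixed*. Each $P_s$ gives positive probability to every signal in the discrete case, and to every nonempty open interval in the continuous case.

- Signals are *stochastically relevant*: $P_s\ne P_x$ whenever $s\neq x$.

A mechanism is *strictly Bayes-Nash incentive compatible* if, for every agent and every signal, the honest report earns strictly more in expectation than any other report when the other agents are honest. Randomized deviations are then strictly worse as well. As usual, payments are taken to be measurable.

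## Background

We use the standard definitions of (Gneiting and Raftery 2007). Let $\mathcal P$ be a convex class of distributions on $\Sigma$ that contains the posteriors and all permitted predictions. A scoring rule pays $\rho(q,z)$ for forecast $q\in\mathcal P$ when the outcome is $z$. Its expected score under a belief $p\in\mathcal P$ is

$$V(q,p)=\mathbb E_{Z\sim p}\,\rho(q,Z)\in[-\infty,\infty),$$

and $V(p,p)$ is required to be finite. Since it is an expectation, $V(q,p)$ is linear under mixtures of $p$.

The rule is *strictly proper* if $V(q,p)<V(p,p)$ for all $q\ne p$. Its *divergence* is

$$D(p\|q)=V(p,p)-V(q,p),\tag{1}$$

which is zero for $q=p$ and positive otherwise. The logarithmic rule gives KL divergence, and the quadratic rule gives squared Euclidean distance.

The mechanisms below use a strictly proper rule $R$ to reward predictions and a divergence $D$ of the form (1) to compare them. The rule $\rho$ behind $D$ need not be $R$.

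## Divergence-based Bayesian Truth Serum

We begin with discrete signals, where the separation needed for strictness is a hypothesis. This proof is the original one in condensed form, and we include it for completeness.

**Divergence-based BTS.** If agent $i$ reports $(x,\mathbf y)$ and her peer reports $(x_j,\mathbf y_j)$, she receives

$$\underbrace{-\mathbb 1_{x_j=x\ \wedge\ D(\mathbf y\|\mathbf y_j)>\Theta}}_{\text{information score}}+\underbrace{R(\mathbf y,x_j)}_{\text{prediction score}}\tag{2}$$

We say that she is *penalized* when her information score is $-1$.

**Theorem 1** (Radanovic and Faltings 2014, Theorem 1). *Let $\Sigma\subseteq\mathbb N_0$ and $n\ge2$, with fully mixed and stochastically relevant posteriors. Suppose that for all $x\ne z$,*

$$D(P_x\|Q_x)\le\Theta<D(P_x\|Q_z).\tag{3}$$

*Then the divergence-based BTS is strictly Bayes-Nash incentive compatible.*

*Proof.* Let the agent observe $s$ and let her peer be honest. By the left inequality, the honest report is never penalized. Since $R$ is strictly proper, every report with $\mathbf y\ne P_s$ is therefore strictly worse. A report $(x,P_s)$ with $x\neq s$ earns the honest prediction score. By the right inequality, it is penalized whenever $Z=x$, which has positive probability. $\square$

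## Divergence-based BTS for Continuous Signals

With real-valued signals, a random window takes the place of an exact match. Let $\Delta(x,\delta)$ be the interval of length $\delta$ centered at $x$. It does not matter whether its endpoints are included.

**Continuous BTS.** The mechanism has a parameter $\Theta$ and proceeds as follows.

1. Agent $i$ reports $(x,\mathbf y)$ and her peer reports $(x_j,\mathbf y_j)$.
2. The center draws $\delta$ uniformly from $(0,1)$, independently of everything else.
3. Agent $i$ receives

$$\underbrace{-\mathbb 1_{x_j\in\Delta(x,\delta)\ \wedge\ D(\mathbf y\|\mathbf y_j)>\delta\Theta}}_{\text{information score}}+\underbrace{R(\mathbf y,x_j)}_{\text{prediction score}}\tag{4}$$

This time only the analogue of the left inequality in (3) is assumed. The separation has to be proved.

**Theorem 2** (Radanovic and Faltings 2014, Theorem 3). *Let $\Sigma=\mathbb R$ and $n\geq2$, with fully mixed and stochastically relevant posteriors. Suppose that $\Theta\in(0,\infty)$ satisfies*

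$$D(P_x\|Q_z)\le\delta\Theta\qquad\text{for all }x\in\mathbb R,\ \delta\in(0,1),\ z\in\Delta(x,\delta).\tag{5}$$

*Then the continuous BTS is strictly Bayes-Nash incentive compatible.*

*Proof.* Let the agent observe $s$ and let her peer be honest. By (5), the honest report is never penalized. Since $R$ is strictly proper, every report with $\mathbf y\ne P_s$ is therefore strictly worse. It remains to show that a report $(x,P_s)$ with $x\ne s$ is penalized with positive probability.

Let $m=(P_s+P_x)/2$. By (1) and linearity, every $q\in\mathcal P$ satisfies

$$D(P_s\|q)+D(P_x\|q)=V(P_s,P_s)+V(P_x,P_x)-2V(q,m).$$

By propriety, the right side is smallest at $q=m$. Hence

$$D(P_s\|q)+D(P_x\|q)\ \ge\ c:=D(P_s\|m)+D(P_x\|m),\tag{6}$$

and $c>0$ because stochastic relevance gives $m\neq P_s$.

The event that $2\delta\Theta<c$ and $Z\in\Delta(x,\delta)$ has positive probability, since $P_s$ is fully mixed. On this event, (6) and (5) give

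$$D(P_s\|Q_Z)\ \ge\ c-D(P_x\|Q_Z)\ \ge\ c-\delta\Theta\ >\ \delta\Theta,$$

so the agent is penalized. $\square$

The proof uses $D$ only through (5) and (6), so it also covers two common variants of definition (1). If $D$ is the unsquared Euclidean distance, the triangle inequality gives (6) with $D(P_s\|P_x)$ in place of $c$. If $D$ is KL divergence and the entropies are infinite, the splitting $\log\frac pq=\log\frac pm+\log\frac mq$ shows that the left side of (6) equals $c+2D(m\|q)$, where $0<c\le2\log 2$.

Radanovic and Faltings observe that a larger $\Theta$ weakens the punishment for a false signal. The event in the proof gives an explicit bound.

**Corollary 1.** *Under the hypotheses of Theorem 2, an agent who observes $s$ and reports $(x,P_s)$ with $x\ne s$ against an honest peer loses in expectation at least*

$$\int_0^{r}P_s\big(\Delta(x,\delta)\big)\,d\delta,\qquad r=\min\Big\{1,\frac{c}{2\Theta}\Big\},$$

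*where $c$ is the constant in (6). If $P_s$ has density at least $b$ on $\Delta(x,1)$, the loss is at least $br^2/2$.*

*Proof.* Her prediction score is unchanged, and the integral is the probability of the event on which we showed that she is penalized. Under the density bound, the integrand is at least $b\delta$. $\square$

## Gaussian Prior

The Gaussian model illustrates condition (5). A small change to it shows why the original strictness argument needs a further step.

Let the state be $T\sim\mathcal N(\mu_0,\sigma_0^2)$, and let the signals be independent $\mathcal N(T,\sigma^2)$ variables given $T$. With $a=\sigma_0^2/(\sigma_0^2+\sigma^2)$, the posteriors are

$$P_s=Q_s=\mathcal N\big(as+(1-a)\mu_0,\ (1+a)\sigma^2\big).$$

Their KL divergence is

$$D(P_s\|Q_z)=\kappa(s-z)^2,\qquad \kappa=\frac{a^2}{2(1+a)\sigma^2}.$$

Condition (5) thus requires $\kappa\delta^2/4\le\delta\Theta$ for all $\delta\in(0,1)$, so Theorem 2 applies whenever $\Theta\ge\kappa/4$.

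Inequality (6) of (Radanovic and Faltings 2014) asserts, citing stochastic relevance, that

$$\inf_{z\in\Delta(x,\delta)}D(P_s\|Q_z)>0\tag{7}$$

for a window that excludes $s$. Relabeling the Gaussian signals shows that stochastic relevance is not enough.

**Proposition 1.** *There is a common prior with conditionally independent real signals and fully mixed, stochastically relevant posteriors for which (7) fails with KL divergence, $s=1$, $x=0$ and every $\delta\in(0,1)$.*

*Proof.* Let $\varphi:\mathbb R\to\mathbb R$ exchange the intervals $(0,\frac12)$ and $(1,\frac32)$ by translation and fix all other points. Let each agent observe the image under $\varphi$ of her Gaussian signal. The map $\varphi$ is its own inverse and preserves Lebesgue measure. The new posteriors therefore have positive densities, and

$$D(P_s\|Q_z)=\kappa\big(\varphi(s)-\varphi(z)\big)^2.$$

This is positive for $s\ne z$, so stochastic relevance holds. For $z\in(0,\frac12)$, however, $D(P_1\|Q_z)=\kappa z^2$, which tends to zero as $z\downarrow0$. $\square$

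This prior violates (5), so it does not contradict the theorem. It shows that a derivation of (7) must use something beyond stochastic relevance. A compactness argument would need a property such as lower semicontinuity of $z\mapsto D(P_s\|Q_z)$, which is not among the stated hypotheses. Combining (5) with Pinsker's inequality would treat KL divergence only. The midpoint inequality treats every scoring-rule divergence at once.

## Conclusion

For fully mixed and stochastically relevant posteriors that satisfy the threshold condition (5), strict truthfulness of the continuous BTS follows from applying propriety to the midpoint of two beliefs. The midpoint forces the divergences from the true and the pretended belief to the peer's prediction to sum to at least a fixed positive constant. In a small window the second divergence is small, so the first triggers the penalty.

Like the original theorem, the result concerns only the honest equilibrium and does not exclude other equilibria.

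## References

Banerjee, A.; Merugu, S.; Dhillon, I. S.; and Ghosh, J. 2005. Clustering with Bregman divergences. *Journal of Machine Learning Research* 6:1705–1749.

Bao, H., and Takatsu, A. 2025. Proper losses regret at least 1/2-order. *Journal of Machine Learning Research* 26. arXiv:2407.10417.

Gneiting, T., and Raftery, A. E. 2007. Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association* 102:359–378.

Kong, Y., and Schoenebeck, G. 2016. Equilibrium selection in information elicitation without verification via information monotonicity. arXiv:1603.07751.

Le Cam, L. 1973. Convergence of estimates under dimensionality restrictions. *Annals of Statistics* 1(1):38–53.

Miller, N.; Resnick, P.; and Zeckhauser, R. 2005. Eliciting informative feedback: The peer-prediction method. *Management Science* 51:1359–1373.

Prelec, D. 2004. A Bayesian truth serum for subjective data. *Science* 306(5695):462–466.

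Radanovic, G. 2016. *Elicitation and Aggregation of Crowd Information*. Ph.D. Dissertation no. 7242, EPFL.

Radanovic, G., and Faltings, B. 2014. Incentives for truthful information elicitation of continuous signals. In *Proceedings of the 28th AAAI Conference on Artificial Intelligence (AAAI'14)*.

Richardson, A., and Faltings, B. 2024. Peer neighborhood mechanisms: A framework for mechanism generalization. In *Proceedings of the 38th AAAI Conference on Artificial Intelligence (AAAI'24)*.

Topsøe, F. 2001. Basic concepts, identities and inequalities – the toolkit of information theory. *Entropy* 3(3):162–190.

Witkowski, J., and Parkes, D. C. 2012. A robust Bayesian truth serum for small populations. In *Proceedings of the 26th AAAI Conference on Artificial Intelligence (AAAI'12)*.
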